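# Short Proofs for $\mathcal H_2$ Pseudo-Optimal Reduction of Stable, Strictly Proper DAEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider asymptotically stable linear differential-algebraic equations (DAEs) of any index with strictly proper transfer functions. Seiwald, Castagnotto, Stykel and Lohmann expressed the $\mathcal H_2$ inner product of two such systems through projected Sylvester equations. They deduced that the pseudo-optimal rational Krylov algorithm returns the best approximation with prescribed poles and input directions, given distinct frequencies in the open right half-plane and nonzero tangential directions. We give short, self-contained proofs of both results under the same hypotheses. The inner product formula, including existence and uniqueness for the matrix equations, is obtained by summing residues in one identity. Optimality of the algorithm is obtained independently, by multiplying its two defining equations by an eigenvector. The only analytic tool is the residue theorem.

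**Keywords:** model order reduction, descriptor system, projected Sylvester equation, $\mathcal H_2$ pseudo-optimality, tangential interpolation

## 1 Introduction

Once the poles and input residual directions of a reduced model are fixed, the admissible transfer functions form a linear subspace of $\mathcal H_2$. The best approximation in this subspace is called *pseudo-optimal*. Its characterization by interpolation at the mirrored poles goes back to Walsh [12] and Meier and Luenberger [6]; see [1, 14] for several inputs and outputs. For ordinary differential equations (ODEs), the *pseudo-optimal rational Krylov* (PORK) algorithm [14, 15] computes it from one Sylvester equation and one small Lyapunov equation.

Seiwald, Castagnotto, Stykel and Lohmann [9] carried this algorithm over to asymptotically stable DAEs with strictly proper transfer functions. Their main result has three parts: a formula for the inner product [9, Theorem 6], interpolation conditions for pseudo-optimality [9, Theorem 8], and the correctness of PORK [9, Algorithm 1].

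Their proof of the formula splits a matrix equation into four blocks in Weierstraß coordinates, invokes the exponential integral solution of the ODE Sylvester equation, and passes to impulse responses by Parseval's theorem. The interpolation conditions come from applying the formula to an error system. PORK is then justified by matching three realizations of the reduced model. This last step draws on a parametrized family of interpolants, a controllability result, the Lyapunov theorem and Chu's solvability theorem [2]. Related later work takes similar routes: Weierstraß coordinates and time-domain integrals in [7], and the parametrized family in [17].

This paper proves all three parts with the original hypotheses, for any index and any number of inputs and outputs. Two observations shorten the argument.

1. The sum of the residues in the left half-plane is defined for every rational function, even one that grows at infinity. It inverts the Sylvester operator up to a spectral projector, and it also evaluates the inner product. No block equations, impulse responses or results on ODE Sylvester equations are needed. The Weierstraß form serves only to define the projectors and read off their basic properties.
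2. Applied to an eigenvector of the frequency matrix, the two equations of PORK say that the full and the reduced model take the same tangential value. This replaces the three realizations and the four auxiliary results. In particular, the correctness of PORK does not depend on the projected Sylvester equations.

The tools are classical. Solving Sylvester equations by a contour integral is Rosenblum's method [8]. Its version for pencils with disjoint spectra, and the contour formulas for the projectors, are in [5, Chapter IV]. Lemma 1 below is that computation for two pencils that may share the eigenvalue infinity. Frequency-domain integrals for the Gramians of one DAE appear in Stykel's work [10, 11], and projected Sylvester equations are also studied in [16]. The proof of Theorem 2 is the usual reproducing kernel argument, see [3] for a recent use. Reading a Sylvester equation column by column is standard [4], and Cauchy-type matrices are used to optimize residues in [1]. Our contribution is the short derivation built from these tools; the theorems are those of [9].

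Section 2 fixes the notation. Section 3 proves the inner product formula, and Section 4 treats pseudo-optimal reduction.

## 2 Fundamentals of DAEs and Residues

All matrices may be complex, and $*$ denotes the conjugate transpose. For a rational matrix function $F$, put
$$
F^\sim(s)=F(-\bar s)^*,\qquad \rho(F)=\sum_{\operatorname{Re}z<0}\operatorname*{Res}_{s=z}F(s).
$$
The map $\rho$ is linear and commutes with multiplication by constant matrices. It vanishes on functions without poles in the open left half-plane, and in particular on polynomials.

As in [9], $\mathcal H_2$ is the space of strictly proper rational matrices of a given size whose poles lie in the open left half-plane. For $F,G\in\mathcal H_2$, the product $FG^\sim$ is $O(|s|^{-2})$ at infinity. Closing the imaginary axis by a large left semicircle therefore gives
$$
\frac1{2\pi}\int_{-\infty}^{\infty}F(\mathrm i\omega)\,G(\mathrm i\omega)^*\,\mathrm d\omega=\rho(FG^\sim).\tag{1}
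$$
The inner product $\langle F,G\rangle$ is the trace of the left-hand side, and $\|\cdot\|$ is the associated norm.

A DAE $E\dot x=Ax+Bu$, $y=Cx$ with $m$ inputs and $p$ outputs is written $(E,A,B,C)$. Its resolvent is $\Phi(s)=(sE-A)^{-1}$ and its transfer function is $G=C\Phi B$. The system and its pencil are *asymptotically stable* if $sE-A$ is invertible whenever $\operatorname{Re}s\ge0$. We assume this throughout.

The spectral projectors for the finite eigenvalues are defined through the Weierstraß form. There are invertible $P,Q$ and a nilpotent $N$ with
$$
PEQ=\operatorname{diag}(I,N),\qquad PAQ=\operatorname{diag}(J,I),\tag{2}
$$
and one sets $\Pi_l=P^{-1}\operatorname{diag}(I,0)\,P$ and $\Pi_r=Q\operatorname{diag}(I,0)\,Q^{-1}$. By (2),
$$
\Phi(s)=Q\operatorname{diag}\big((sI-J)^{-1},\,(sN-I)^{-1}\big)P .
$$
The first block has all its poles in the open left half-plane and equals $I/s+O(|s|^{-2})$, so its residues sum to $I$. The second block is a polynomial. Hence $\rho(\Phi)=Q\operatorname{diag}(I,0)\,P$, and
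$$
\rho(\Phi)E=\Pi_r,\qquad E\rho(\Phi)=\Pi_l,\qquad \Pi_r\Phi=\Phi\Pi_l.\tag{3}
$$
Moreover, $\Phi\Pi_l$ is the strictly proper part of $\Phi$. Thus $G=C\Phi\Pi_lB$ whenever $G$ is strictly proper.

## 3 The $\mathcal H_2$ Inner Product by Residues

Quantities belonging to a second system carry the subscript $H$. The two state dimensions may differ, and both $E$ and $E_H$ may be singular.

**Lemma 1.** *For asymptotically stable pencils $sE-A$ and $sE_H-A_H$, define*
$$
\mathcal L(X)=-AXE_H^*-EXA_H^*,\qquad \mathcal M(Z)=\rho(\Phi Z\Phi_H^\sim).
$$
*Then $\mathcal M(\mathcal L(X))=\Pi_rX$ and $\mathcal L(\mathcal M(Z))=\Pi_lZ$ for all constant matrices $X,Z$ of compatible size.*

*Proof.* For every $s$,
$$
\mathcal L(X)=(sE-A)\,XE_H^*+EX\,(-sE_H^*-A_H^*).
$$
The two factors in parentheses are the inverses of $\Phi$ and $\Phi_H^\sim$. The function $\Phi_H^\sim$ has no poles in the left half-plane, and $\mathcal L$ commutes with $\rho$. So (3) gives
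$$
\begin{aligned}
\mathcal M(\mathcal L(X))&=\rho\big(XE_H^*\Phi_H^\sim+\Phi EX\big)=\Pi_rX,\\
\mathcal L(\mathcal M(Z))&=\rho\big(Z\Phi_H^\sim E_H^*+E\Phi Z\big)=\Pi_lZ.\qquad\square
\end{aligned}
$$

**Theorem 1** ([9, Theorem 6]). *Let $(E,A,B,C)$ and $(E_H,A_H,B_H,C_H)$ be asymptotically stable, with strictly proper $p\times m$ transfer functions $G$ and $G_H$. Then the projected Sylvester equations*
$$
AXE_H^*+EXA_H^*+\Pi_lBB_H^*\Pi_{Hl}^*=0,\qquad X=\Pi_rX\Pi_{Hr}^*,\tag{4}
$$
$$
A^*YE_H+E^*YA_H+\Pi_r^*C^*C_H\Pi_{Hr}=0,\qquad Y=\Pi_l^*Y\Pi_{Hl}\tag{5}
$$
*have unique solutions, and*
$$
\langle G,G_H\rangle=\operatorname{tr}(CXC_H^*),\qquad \langle G_H,G\rangle=\operatorname{tr}(B^*YB_H).
$$
*For real systems, which is the setting of [9], these two numbers are equal.*

*Proof.* With $Z=\Pi_lBB_H^*\Pi_{Hl}^*$, the first equation in (4) reads $\mathcal L(X)=Z$. By Lemma 1, any solution of (4) satisfies $X=\Pi_rX=\mathcal M(Z)$, which proves uniqueness. Conversely, let
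$$
X=\mathcal M(Z)=\rho\big((\Phi\Pi_lB)(\Phi_H\Pi_{Hl}B_H)^\sim\big).
$$
Then $\mathcal L(X)=\Pi_lZ=Z$ by Lemma 1, and $X=\Pi_rX\Pi_{Hr}^*$ by the last identity in (3). The same expression shows that $CXC_H^*=\rho(GG_H^\sim)$, whose trace is $\langle G,G_H\rangle$ by (1).

The adjoint system $(E^*,A^*,C^*,B^*)$ is asymptotically stable and has transfer function $G(\bar s)^*$. Taking adjoints in (2) shows that its left and right projectors are $\Pi_r^*$ and $\Pi_l^*$. Thus (5) is equation (4) for the two adjoint systems. It has a unique solution, and
$$
\operatorname{tr}(B^*YB_H)=\frac1{2\pi}\int_{-\infty}^{\infty}\operatorname{tr}\big(G(-\mathrm i\omega)^*G_H(-\mathrm i\omega)\big)\,\mathrm d\omega=\langle G_H,G\rangle .
$$
For real systems, the substitution $\omega\mapsto-\omega$ conjugates the integrand, so the inner product is real. $\square$

## 4 Pseudo-Optimal Reduction by Interpolation

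The two theorems of this section rest on the case of (1) with a single pole. Let $F\in\mathcal H_2$, $\operatorname{Re}\sigma>0$, $c\in\mathbb C^p$ and $r\in\mathbb C^m$. Taking the residue at $-\bar\sigma$ gives
$$
\Big\langle \frac{c\,r^*}{s+\bar\sigma},\,F\Big\rangle=\operatorname{tr}\big(c\,r^*F(\sigma)^*\big)=\big(F(\sigma)r\big)^*c.\tag{6}
$$

### 4.1 Conditions for Pseudo-Optimality

**Definition 1.** Let $A_M\in\mathbb C^{q\times q}$ have its eigenvalues in the open left half-plane, and let $B_M\in\mathbb C^{q\times m}$. Put
$$
\mathcal G(A_M,B_M)=\{C_M(sI-A_M)^{-1}B_M:\ C_M\in\mathbb C^{p\times q}\}.
$$
An element $G_{\rm r}$ of this subspace is *pseudo-optimal* for $G\in\mathcal H_2$ if it minimizes $\|G-G_{\rm r}\|$ over the subspace.

**Theorem 2** ([9, Theorem 8]). *In Definition 1, suppose that $T^{-1}A_MT=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$, and let $b_1,\dots,b_q$ be the rows of $T^{-1}B_M$. Every $G\in\mathcal H_2$ has exactly one pseudo-optimal approximation in $\mathcal G=\mathcal G(A_M,B_M)$. For $G_{\rm r}\in\mathcal G$, the following are equivalent:*

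1. *$G_{\rm r}$ is pseudo-optimal;*
2. *$G-G_{\rm r}$ is orthogonal to $\mathcal G$;*
3. *$G(-\bar\lambda_i)\,b_i^*=G_{\rm r}(-\bar\lambda_i)\,b_i^*$ for $i=1,\dots,q$.*

*Proof.* Since $\mathcal G$ is finite-dimensional, exactly one of its elements satisfies condition 2, namely the orthogonal projection of $G$. By Pythagoras' theorem it is the unique minimizer. The functions $c\,b_i/(s-\lambda_i)$ with $c\in\mathbb C^p$ span $\mathcal G$. By (6), $G-G_{\rm r}$ is orthogonal to all of them exactly when condition 3 holds. $\square$

### 4.2 The PORK Algorithm

The interpolation data are encoded in matrices $S\in\mathbb C^{q\times q}$ and $R\in\mathbb C^{m\times q}$.

**Algorithm 1** (PORK, [9, Algorithm 1]). Let $V$ and $\Gamma$ solve
$$
AV-EVS=BR,\qquad S^*\Gamma+\Gamma S=R^*R.\tag{7}
$$
Return the reduced model $(E_{\rm r},A_{\rm r},B_{\rm r},C_{\rm r})=(\Gamma,\,-S^*\Gamma,\,-R^*,\,CV)$.

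**Theorem 3** ([9, Section 5]). *Let $(E,A,B,C)$ be asymptotically stable with strictly proper transfer function $G$. Let $S$ have distinct eigenvalues $\sigma_1,\dots,\sigma_q$ in the open right half-plane, with eigenvectors $t_j$ such that $r_j=Rt_j\ne0$.*

*Then the equations (7) have unique solutions, $\Gamma$ is Hermitian positive definite, and the reduced model is asymptotically stable. Its transfer function $G_{\rm r}$ satisfies $G_{\rm r}(\sigma_j)r_j=G(\sigma_j)r_j$ for all $j$ and is the unique pseudo-optimal approximation of $G$ in $\mathcal G(-S^*,R^*)$.*

*Proof.* The $t_j$ form a basis, so (7) is equivalent to
$$
(A-\sigma_jE)\,Vt_j=Br_j,\qquad(\sigma_jI+S^*)\,\Gamma t_j=R^*r_j,\qquad j=1,\dots,q.\tag{8}
$$
Both matrices in parentheses are invertible. Hence $V$ and $\Gamma$ exist and are unique.

Multiplying the second equation by $t_i^*$ and using (6) with $p=1$, we find
$$
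t_i^*\Gamma t_j=\frac{r_i^*r_j}{\bar\sigma_i+\sigma_j}=\Big\langle\frac{r_i^*}{s+\bar\sigma_i},\,\frac{r_j^*}{s+\bar\sigma_j}\Big\rangle .
$$
These $q$ functions are nonzero and have distinct poles, so they are linearly independent. Their Gram matrix, and therefore $\Gamma$, is Hermitian positive definite.

Since $sE_{\rm r}-A_{\rm r}=(sI+S^*)\Gamma$, the reduced model is asymptotically stable and
$$
G_{\rm r}(s)=-CV\,\Gamma^{-1}(sI+S^*)^{-1}R^*\in\mathcal G(-S^*,R^*).
$$
The second and then the first equation in (8) now give
$$
G_{\rm r}(\sigma_j)r_j=-CVt_j=G(\sigma_j)r_j .
$$
This is condition 3 of Theorem 2 with $T^{-1}=[t_1,\dots,t_q]^*$, for which $\lambda_j=-\bar\sigma_j$ and $b_j=r_j^*$. $\square$

### 4.3 Consequences and Extensions

The proof of the main result of [9] is now complete. We add three remarks.

**Remark 1** (Error norm). Condition 2 of Theorem 2 yields the decomposition $\|G-G_{\rm r}\|^2=\|G\|^2-\|G_{\rm r}\|^2$, on which the adaptive method in [9, Section 6] is based.

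**Remark 2** (Polynomial parts). If a stable system has a transfer function with a polynomial part, apply Theorem 3 to $(E,A,\Pi_lB,C\Pi_r)$, which realizes the strictly proper part. Adding the polynomial part to $G_{\rm r}$, as in [9], leaves the error unchanged.

**Remark 3** (Repeated frequencies). The solvability, stability and optimality statements of Theorem 3 hold for every $S$ with spectrum in the open right half-plane, diagonalizable or not, provided that $(-S^*,R^*)$ is controllable.

To see this, put $K(s)=-(sI+S^*)^{-1}R^*$ and use Lemma 1 with first pencil $sI+S^*$. Its projectors are identities, so $\mathcal M=\mathcal L^{-1}$. With second pencil $sE-A$, the first equation in (7) is $\mathcal L(V^*)=-R^*B^*$. With second pencil $sI+S^*$, the second equation is $\mathcal L(\Gamma)=R^*R$. Both are therefore uniquely solvable, and
$$
(CV)^*=\rho(KG^\sim),\qquad\Gamma=\rho(KK^\sim).
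$$
By (1), $\Gamma$ is the Gram matrix of the rows of $K$. If $x^*K=0$, expansion at infinity gives $x^*(-S^*)^kR^*=0$ for all $k\geq 0$, so $x=0$ by controllability. Thus $\Gamma$ is positive definite, the reduced model is stable, and $G_{\rm r}=CV\Gamma^{-1}K$. Consequently $\rho(KG_{\rm r}^\sim)=(CV)^*=\rho(KG^\sim)$, which is Wilson's condition [13] for the output matrix. By (1), $G-G_{\rm r}$ is orthogonal to every $C_MK$, so $G_{\rm r}$ is the unique minimizer.

## 5 Conclusions

For asymptotically stable DAEs with strictly proper transfer functions, one residue sum solves the projected Sylvester equation and evaluates the $\mathcal H_2$ inner product. The infinite eigenvalues need no separate equations, because they contribute only a polynomial to the resolvent. For distinct frequencies in the open right half-plane and nonzero directions, the optimality of PORK follows from the single residue (6) and the eigenvector equations (8). The adaptive choice of frequencies and reduced order, which [9] builds on these results using earlier methods, is not revisited here.
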